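# A SHORT PROOF OF THE CONVERGENCE OF $D$-KERNEL POPULATION MONTE CARLO

Claude

*Autonomous unpublished manuscript*

Douc, Guillin, Marin and Robert showed that Rao–Blackwellized population Monte Carlo learns the Kullback-optimal mixture of finitely many proposal kernels, when first the sample size and then the number of iterations tend to infinity. The kernel densities are assumed almost everywhere positive, with integrable logarithms, and resampling is multinomial. We give a short, self-contained proof of this result. The same argument yields, at each fixed iteration, the law of large numbers for integrable functions, the central limit theorem when the asymptotic variance is finite, and the failure of the basic algorithm to adapt. It uses no limit theorem for triangular arrays and no truncation: each stochastic limit follows from one Taylor expansion of a characteristic function and dominated convergence.

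## 1. Introduction.

1.1. *Calibration of a mixture proposal.* Population Monte Carlo (PMC) [3] approximates a target $\pi$ by repeated importance sampling, each sample being used to tune the next proposal. In the $D$-kernel scheme of Douc, Guillin, Marin and Robert [7], the proposal is a mixture of $D$ fixed transition kernels. The new coefficient of a kernel is the total normalized weight of the points it has just produced.

The main result of [7] is that this rule finds the best mixture for the Kullback divergence, provided the importance weights are computed from the whole mixture. It holds under the positivity and integrability assumptions (A1) and (A2) below and has two parts:

- as the sample size grows, the random coefficients follow a deterministic recursion ([7], Proposition 5.1);
- this recursion converges to the optimum ([7], Proposition 4.3).

It comes with a law of large numbers (LLN), a central limit theorem (CLT) and a negative result for weights computed from a single kernel ([7], Theorems 5.1 and 5.2 and Proposition 3.1). We prove all five statements.

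1.2. *Earlier proofs.* The stochastic part of [7] rests on two limit theorems for conditionally independent triangular arrays, quoted there without proof; see Douc and Moulines [8] for the theory. Each application requires checking a Lindeberg-type condition by truncation. Two further perturbation estimates are needed to replace the random coefficients by their limits. The later work of Cappé et al. [2] relies on the same approach.

The closest precedent for our argument is Beskos, Jasra, Kantas and Thiéry [1]. They study adaptive sequential Monte Carlo by expanding the conditional characteristic function of one particle and applying an LLN with a random parameter. Their weights and test functions are bounded, and continuity in the parameter is uniform in the state, so their theorems do not cover those of [7]. We avoid these restrictions by keeping the Taylor remainder inside the integral and using a local envelope. The envelope device is classical in estimation theory; see Wald [12] and Newey and McFadden ([10], Lemma 4.3). Conditioning a characteristic function to add the variance due to resampling is also standard [4].

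The deterministic recursion is the EM algorithm for mixture proportions, also known as Cover's algorithm [5]. Its convergence goes back to Csiszár and Tusnády [6]; see also [9, 11]. The shortest proof we know is that of Zhao [13], written for finite sums, which also gives the rate $(\log D)/t$. It uses the Karush–Kuhn–Tucker conditions, two separate applications of Jensen's inequality and a telescoping argument. We keep the telescoping argument and replace the other three steps by one inequality, a form of the five-point property of [6]. This part is a streamlining of known ideas, and its conclusions are not new.

1.3. *Plan and objectives.* Section 2 sets the notation and proves two elementary lemmas. Section 3 describes both versions of the algorithm and obtains their LLNs, and the limits of their coefficients, in a single induction. Section 4 treats the deterministic recursion. Section 5 deduces the main theorem and proves the CLT. We use only textbook facts, chiefly the i.i.d. LLN, Jensen's inequality, dominated convergence, Slutsky's lemma and Lévy's continuity theorem.

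## 2. Population Monte Carlo.

2.1. *The framework.* Let $\mu$ be a $\sigma$-finite measure on $(\Omega,\mathcal A)$. The target $\pi$ and the initial proposal $\nu_0$ are probability measures with $\mu$-densities, denoted by the same letters, and $\pi\ll\nu_0$. We write $\rho(f)=\int f\,d\rho$ and $\bar\pi=\pi\otimes\pi$.

Let $q_1,\dots,q_D$ be finite, jointly measurable transition densities with respect to $\mu$. The assumptions of [7] are

$$\text{(A1)}\qquad \bar\pi\{q_d=0\}=0\quad\text{for all }d,$$

$$\text{(A2)}\qquad \bar\pi(|\log q_d|)<\infty\quad\text{for all }d.$$

We denote by $\mathscr S$ the simplex of probability vectors in $\mathbb R^D$. The mixture with coefficients $a\in\mathscr S$ is $m_a=\sum_d a_dq_d$.

2.2. *Two limit lemmas.* Random finite measures $\rho_N$ are called *consistent* for a probability measure $\rho$ if $\rho_N(f)\to\rho(f)$ in probability for every $\rho$-integrable $f$. Dominated convergence remains valid along such a sequence, even with a random parameter.

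LEMMA 2.1. *Let $\rho_N$ be consistent for $\rho$, and let $a_N\in\mathscr S$ converge in probability to a constant $\alpha$. Let $G_N(a)=G_N(a;z)$ be complex valued, continuous in $a$ and measurable in $z$. Assume that*

(i) *for every $z$, $G_N(a;z)\to G(z)$ as $(N,a)\to(\infty,\alpha)$;*

(ii) *$|G_N(a)|\le M$ for all $N$ and all $a$ in a neighborhood of $\alpha$, where $\rho(M)<\infty$.*

*Then $\rho_N(G_N(a_N))\to\rho(G)$ in probability.*

PROOF. Put
$$\Delta_k=\sup\{|G_N(a)-G|:\ N\ge k,\ |a-\alpha|\le 1/k\},$$
which is measurable by continuity in $a$. We have $\Delta_k\to0$ pointwise and $\Delta_k\le2M$ for large $k$. Given $\eta>0$, we can therefore fix $k$ with $\rho(\Delta_k)<\eta$. With probability tending to one,
$$|a_N-\alpha|\le1/k,\qquad \rho_N(\Delta_k)<\eta,\qquad |\rho_N(G)-\rho(G)|<\eta.$$
For $N\ge k$, these inequalities give $|\rho_N(G_N(a_N))-\rho(G)|<2\eta$. $\square$

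LEMMA 2.2. *For each $N$, let the real random variables $\xi_1,\dots,\xi_N$ be i.i.d. given a $\sigma$-field $\mathcal G_N$, and set*
$$Z_N=N\,\mathbb E[e^{i\xi_1}-1\mid\mathcal G_N].$$
*If $Z_N$ converges in law to $Z$, then $\mathbb E\exp(i\sum_j\xi_j)\to\mathbb E e^Z$.*

PROOF. The expectation equals $\mathbb E(1+Z_N/N)^N$. Since $(1+z/N)^N\to e^z$ locally uniformly on $\mathbb C$, the variables $(1+Z_N/N)^N$ converge in law to $e^Z$. Their moduli are at most one, so their expectations converge. $\square$

To compute $Z_N$, we use Taylor's formula for real $z$ in the form

$$e^{iz}-1=iz\,e_1(z)=iz-\tfrac12z^2e_2(z),\tag{1}$$

where $e_1(z)=\int_0^1e^{isz}\,ds$ and $e_2(z)=2\int_0^1(1-s)e^{isz}\,ds$. Both functions are continuous, have modulus at most one and equal one at zero.

## 3. The $D$-kernel PMC algorithm.

3.1. *The two versions.* The basic and Rao–Blackwellized algorithms differ only in their weight function $w_d$. With each we associate a probability vector $(r_d)_{1\le d\le D}$:

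| Version | $w_d(a;x,y)$ | $r_d(a;x,y)$ |
|---|---|---|
| basic | $\pi(y)/q_d(x,y)$ | $a_d$ |
| Rao–Blackwellized | $\pi(y)/m_a(x,y)$ | $a_dq_d(x,y)/m_a(x,y)$ |

On the set $E=\{\min_dq_d>0\}$, these functions are continuous in $a\in\mathscr S$ and satisfy

$$a_d\,q_d(x,y)\,w_d(a;x,y)=r_d(a;x,y)\,\pi(y).\tag{2}$$

We usually omit the arguments $(x,y)$.

$D$-KERNEL PMC ALGORITHM. At time $0$, draw $x_{1,0},\dots,x_{N,0}$ i.i.d. from $\nu_0$, set $\omega_{j,0}=(\pi/\nu_0)(x_{j,0})$, perform step (c) below, and set $\alpha^{1,N}=(1/D,\dots,1/D)$. At time $t\ge1$:

(a) draw $K_{1,t},\dots,K_{N,t}$ i.i.d. with law $\alpha^{t,N}$;

(b) draw independently $x_{j,t}\sim q_{K_{j,t}}(\tilde x_{j,t-1},\cdot)$ and set $\omega_{j,t}=w_{K_{j,t}}(\alpha^{t,N};\tilde x_{j,t-1},x_{j,t})$;

(c) set $\bar\omega_{j,t}=\omega_{j,t}/\sum_l\omega_{l,t}$ and draw $\tilde x_{1,t},\dots,\tilde x_{N,t}$ i.i.d. from $\pi_t^N=\sum_j\bar\omega_{j,t}\delta_{x_{j,t}}$;

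(d) set $\alpha_d^{t+1,N}=\sum_j\bar\omega_{j,t}\,\mathbb I\{K_{j,t}=d\}$.

If all the weights vanish at some time, the algorithm stops. From then on we freeze the coefficients and set all measures, weights and summands to zero. The proof below shows that the probability of stopping by a given time tends to zero.

Each point is drawn from a $\mu$-density, and its weight contains the factor $\pi(x_{j,t})$. Hence $\pi_t^N$ almost surely gives no mass to a given $\pi$-null set. Under (A1), Fubini's theorem then shows that $\pi_t^N\otimes\pi$ is almost surely carried by $E$, as is $\bar\pi$. All integrals over pairs $(x,y)$ are taken on $E$.

Let $\mathcal F_t$ be the $\sigma$-field of all draws made *before the resampling* at time $t$. Both $\pi_t^N$ and $\alpha^{t+1,N}$ are $\mathcal F_t$-measurable. Given $\mathcal F_{t-1}$, the triples $(\tilde x_{j,t-1},x_{j,t},K_{j,t})$ are i.i.d. with law
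$$\pi_{t-1}^N(dx)\,\alpha_d^{t,N}q_d(x,y)\,\mu(dy).$$
By (2), whenever either side is absolutely integrable,

$$\mathbb E\big[\omega_{1,t}\,\varphi_{K_{1,t}}(\tilde x_{1,t-1},x_{1,t})\mid\mathcal F_{t-1}\big]=(\pi_{t-1}^N\otimes\pi)\Big(\sum_dr_d(\alpha^{t,N})\,\varphi_d\Big).\tag{3}$$

Thus one factor of the possibly unbounded weight is absorbed by the sampling law.

3.2. *Convergence properties.* For either version, define $F:\mathscr S\to\mathscr S$ and a deterministic sequence by

$$F_d(a)=\bar\pi(r_d(a)),\qquad \alpha^1=(1/D,\dots,1/D),\qquad\alpha^{t+1}=F(\alpha^t).\tag{4}$$

Under (A1), $F(a)$ and $a$ have the same support, so all the $\alpha_d^t$ are positive.

THEOREM 3.1. *Assume* (A1) *and fix $t\ge0$. For either version, the following limits hold in probability as $N\to\infty$.*

(i) *$\pi_t^N(h)\to\pi(h)$ for every $h\in L^1(\pi)$, and $\alpha^{t+1,N}\to\alpha^{t+1}$.*

(ii) *If $t\ge1$, then $N^{-1}\sum_j\omega_{j,t}\to1$ and, for all $h_1,\dots,h_D\in L^1(\pi)$,*
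$$\sum_j\bar\omega_{j,t}\,h_{K_{j,t}}(x_{j,t})\to L:=\bar\pi\Big(\sum_dr_d(\alpha^t)\,h_d(y)\Big).$$

(iii) *$N^{-1}\sum_jh(\tilde x_{j,t})\to\pi(h)$ for every $h\in L^1(\pi)$.*

For the basic version, $F$ is the identity and $L=D^{-1}\sum_d\pi(h_d)$. The limiting coefficients stay uniform, and we recover Proposition 3.1 of [7]. For the Rao–Blackwellized version, we recover Theorem 5.1 and Proposition 5.1 of [7].

PROOF. At $t=0$, (i) follows from the i.i.d. LLN. Let $t\ge1$ and assume (i) at time $t-1$. Then $\alpha^{t,N}\to\alpha^t$ in probability and, by Fubini's theorem, $\rho_N=\pi_{t-1}^N\otimes\pi$ is consistent for $\bar\pi$.

Take $\xi_j=\omega_{j,t}h_{K_{j,t}}(x_{j,t})/N$ and $\mathcal G_N=\mathcal F_{t-1}$ in Lemma 2.2. By (1) and (3),
$$Z_N=i\rho_N(G_N(\alpha^{t,N})),\qquad G_N(a)=\sum_dr_d(a)\,h_d(y)\,e_1\Big(\frac{w_d(a)h_d(y)}N\Big).$$
The function $G_N(a)$ is dominated by $\sum_d|h_d(y)|$, and it tends to $\sum_dr_d(\alpha^t)h_d(y)$ as $(N,a)\to(\infty,\alpha^t)$. Lemma 2.1 gives $Z_N\to iL$ in probability, so $\mathbb E\exp(i\sum_j\xi_j)\to e^{iL}$.

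Replacing each $h_d$ by $uh_d$, $u\in\mathbb R$, and using Lévy's theorem, we obtain
$$N^{-1}\sum_j\omega_{j,t}\,h_{K_{j,t}}(x_{j,t})\to L\qquad\text{in probability}.$$
The choice $h_d\equiv1$ gives $N^{-1}\sum_j\omega_{j,t}\to1$, and (ii) follows by division. The choices $h_d=h$ and $h_d\equiv\mathbb I\{d=k\}$, $1\le k\le D$, give (i) at time $t$. This completes the induction.

For (iii), take $\xi_j=h(\tilde x_{j,t})/N$ and $\mathcal G_N=\mathcal F_t$. By (i) and Lemma 2.1,
$$Z_N=i\pi_t^N\big(h\,e_1(h/N)\big)\to i\pi(h)\qquad\text{in probability}.$$
Lemma 2.2 and Lévy's theorem conclude as before. $\square$

## 4. The Kullback divergence.

From now on, $r_d$, $F$ and $\alpha^t$ refer to the Rao–Blackwellized version.

4.1. *The criterion.* Up to the term $\pi(\log\pi)$, which does not depend on $a$, the Kullback divergence between $\bar\pi$ and $\pi(dx)m_a(x,y)\mu(dy)$ is $-\mathcal E(a)$, where
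$$\mathcal E(a)=\bar\pi(\log m_a).$$
As in [7], a mixture is called optimal if its coefficients maximize $\mathcal E$. Since $|\log m_a|\le\sum_d|\log q_d|$, assumption (A2) makes $\mathcal E$ finite and continuous on $\mathscr S$, so a maximizer exists.

For $a,b\in\mathscr S$, write $\mathrm{KL}(b,a)=\sum_{d:\,b_d>0}b_d\log(b_d/a_d)$. As a function of $a$, this is continuous with values in $[0,\infty]$ and vanishes only at $a=b$.

LEMMA 4.1. *Assume* (A1) *and* (A2). *If the support of $b\in\mathscr S$ is contained in that of $a\in\mathscr S$, then*

$$\mathcal E(b)-\mathcal E(a)+\mathrm{KL}(F(b),b)\le\mathrm{KL}(F(b),a)-\mathrm{KL}(F(b),F(a)).\tag{5}$$

PROOF. Let $b_d>0$, and note that $r_d(b)\,m_b/m_a=(b_d/a_d)\,r_d(a)$. Jensen's inequality for the probability measure $r_d(b)\bar\pi/F_d(b)$ gives
$$\bar\pi\Big(r_d(b)\log\frac{m_b}{m_a}\Big)\le F_d(b)\Big(\log\frac{F_d(a)}{a_d}-\log\frac{F_d(b)}{b_d}\Big).$$
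Summing over these $d$ gives (5). $\square$

4.2. *Convergence of the recursion.* Two substitutions in (5) are enough.

PROPOSITION 4.1. *Under* (A1) *and* (A2), *the sequence $\alpha^t$ converges to a maximizer $\alpha^{\max}$ of $\mathcal E$. Moreover, $\mathcal E(\alpha^t)$ is nondecreasing and $\max\mathcal E-\mathcal E(\alpha^t)\le(\log D)/t$.*

Uniqueness of the maximizer is used in [7] but is not needed here. It can fail, for instance when two kernels coincide.

PROOF. Taking $a=F(b)$ in (5) gives $\mathcal E(F(b))-\mathcal E(b)\ge\mathrm{KL}(F(b),b)$. Hence $\mathcal E(\alpha^t)$ is nondecreasing, and every maximizer $\beta$ satisfies $F(\beta)=\beta$. Taking $b=\beta$ and $a=\alpha^s$ then gives

$$0\le\mathcal E(\beta)-\mathcal E(\alpha^s)\le\mathrm{KL}(\beta,\alpha^s)-\mathrm{KL}(\beta,\alpha^{s+1}).\tag{6}$$

Summing over $1\le s\le t$ and using monotonicity, we find
$$t\,\{\mathcal E(\beta)-\mathcal E(\alpha^t)\}\le\mathrm{KL}(\beta,\alpha^1)\le\log D.$$

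Every limit point of $(\alpha^t)$ is therefore a maximizer. Choose $\beta$ to be one of them. The sequence $\mathrm{KL}(\beta,\alpha^t)$ is nonincreasing by (6) and tends to zero along a subsequence, so it tends to zero. Thus $\beta$ is the only limit point in the compact set $\mathscr S$. $\square$

## 5. The Rao–Blackwellized $D$-kernel PMC.

5.1. *Convergence of the mixture coefficients.* We can now state the main result of [7].

THEOREM 5.1. *Under* (A1), *the coefficients of the Rao–Blackwellized algorithm satisfy $\alpha^{t,N}\to\alpha^t$ in probability as $N\to\infty$, for every $t\ge1$. If* (A2) *also holds, then $\alpha^t$ converges to a maximizer $\alpha^{\max}$ of $\mathcal E$ and, for every $\eta>0$,*
$$\lim_{t\to\infty}\limsup_{N\to\infty}\mathbb P\big(|\alpha^{t,N}-\alpha^{\max}|>\eta\big)=0.$$

PROOF. Combine Theorem 3.1(i), Proposition 4.1 and the triangle inequality. $\square$

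5.2. *The central limit theorem.* The second expansion in (1) gives the fluctuations. In this version $w_d$ does not depend on $d$, and we write it as $w$.

THEOREM 5.2. *Assume* (A1). *Let $t\ge1$ and let $h\in L^1(\pi)$ satisfy*
$$\sigma_t^2:=\iint\{h(y)-\pi(h)\}^2\,\frac{\pi(y)}{m_{\alpha^t}(x,y)}\,\bar\pi(dx,dy)<\infty.$$
*Then, for the Rao–Blackwellized algorithm, as $N\to\infty$:*

(i) *$\sqrt N\sum_j\bar\omega_{j,t}\{h(x_{j,t})-\pi(h)\}$ converges in law to $\mathcal N(0,\sigma_t^2)$;*

(ii) *if also $\pi(h^2)<\infty$, then $N^{-1/2}\sum_j\{h(\tilde x_{j,t})-\pi(h)\}$ converges in law to $\mathcal N(0,\sigma_t^2+\mathrm{Var}_\pi(h))$.*

The hypotheses ask only that the limit laws be defined, so this covers Theorem 5.2 of [7]. Since $m_{\alpha^t}\ge\alpha_d^tq_d$, a sufficient condition for $\sigma_t^2<\infty$ is that $\{h(y)-\pi(h)\}^2\pi(y)/q_d(x,y)$ be $\bar\pi$-integrable for one $d$. This is the form in which the proof in [7] uses its moment condition.

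The condition printed in [7] has $h$ uncentered and does not by itself make $\sigma_t^2$ finite. For example, take $D=1$, $\pi=\mathcal N(0,1)$, $q_1(x,\cdot)=\mathcal N(0,1/4)$ and $h=\mathbb I_{[0,1]}$.

PROOF. Subtracting a constant, assume $\pi(h)=0$. By Theorem 3.1, $\rho_N=\pi_{t-1}^N\otimes\pi$ is consistent for $\bar\pi$ and $\alpha^{t,N}\to\alpha^t$ in probability.

For (i), take $\xi_j=\omega_{j,t}h(x_{j,t})/\sqrt N$ and $\mathcal G_N=\mathcal F_{t-1}$. Identity (3) gives $\mathbb E[\xi_1\mid\mathcal F_{t-1}]=0$. Hence, by (1) and (3),
$$Z_N=-\tfrac12\rho_N(G_N(\alpha^{t,N})),\qquad G_N(a)=w(a)\,h(y)^2\,e_2\Big(\frac{w(a)h(y)}{\sqrt N}\Big).$$
As $(N,a)\to(\infty,\alpha^t)$, $G_N(a)$ tends to $G=w(\alpha^t)h(y)^2$, and $\bar\pi(G)=\sigma_t^2$. On the neighborhood $\{a:\ a_d\ge\alpha_d^t/2\text{ for all }d\}$ of $\alpha^t$, we have $|G_N(a)|\le2G$.

Lemma 2.1 gives $Z_N\to-\sigma_t^2/2$ in probability, and Lemma 2.2 gives $\mathbb E\exp(i\sum_j\xi_j)\to e^{-\sigma_t^2/2}$. Replacing $h$ by $uh$, $u\in\mathbb R$, shows that $\sum_j\xi_j$ converges in law to $\mathcal N(0,\sigma_t^2)$. Dividing by $N^{-1}\sum_j\omega_{j,t}$, which tends to one in probability, proves (i).

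For (ii), take $\xi_j=h(\tilde x_{j,t})/\sqrt N$ and $\mathcal G_N=\mathcal F_t$. By (1),
$$Z_N=i\sqrt N\,\pi_t^N(h)-\tfrac12\pi_t^N\big(h^2e_2(h/\sqrt N)\big).$$
Apply (i) to the first term and Lemma 2.1, with envelope $h^2$, to the second. Then $Z_N$ converges in law to $iW-\pi(h^2)/2$, where $W\sim\mathcal N(0,\sigma_t^2)$. Lemma 2.2 gives
$$\mathbb E\exp\Big(i\sum_j\xi_j\Big)\to\exp\big(-\tfrac12\{\sigma_t^2+\pi(h^2)\}\big).$$
Replacing $h$ by $uh$ proves (ii). $\square$

## 6. Conclusion and perspectives.

Conditioning before the resampling step makes each PMC generation i.i.d. Identity (3) then absorbs one factor of the importance weight. What remains of the Taylor expansion is dominated by an integrable function, so the classical characteristic function proofs of the LLN and the CLT apply. Lemma 2.1 handles the Taylor remainder, the random coefficients and the random previous sample in one passage to the limit.

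As in [7], the sample size tends to infinity before the number of iterations does. The argument says nothing about the two growing together, and it relies on multinomial resampling for the conditional i.i.d. structure.
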